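# A dimension-free degree bound for the Dickinson–Povh hierarchy, with matching lower bounds in the linear case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dickinson and Povh introduced linear and positive semidefinite hierarchies for polynomial optimisation and proved that they converge. We give a rate which is uniform over all problems. Consider an objective and $m$ weighted constraints on the standard simplex in $\mathbb R^n$, all of degree at most $D$, with coefficient norms summing to $W$. The bound from certificates of degree $N$ is at least the minimum of the $\ell_1$-penalty function minus $C_0D^2W\sqrt{\min\{n,m+1,N\}}/N$, where $C_0$ is an absolute constant. When the penalty is exact, this estimates the error of the hierarchy. For the linear hierarchy we construct quadratic problems with exact penalties which attain the estimate, up to an absolute constant, for all $n\ge2$, $m\ge0$ and $N\ge2$.

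**Keywords** polynomial optimisation; approximation hierarchy; Pólya's theorem; degree bound; exact penalty; exchangeability

**Mathematics Subject Classification (2020)** 90C23; 90C05; 14P10; 60G09

## 1 Introduction

Lower bounds in polynomial optimisation usually come from certificates of nonnegativity. One of the simplest is due to Pólya: a form which is positive on the standard simplex has nonnegative coefficients after multiplication by a high power of $x_1+\dots+x_n$. Powers and Reznick [17] showed that, for a form of degree $D$ and unit coefficient norm, certificates of degree $N$ have error $O(D^2/N)$ for every $n$. This independence of $n$ underlies the polynomial time approximation schemes for optimisation over the simplex [3, 13].

Dickinson and Povh extended Pólya's theorem to sets given by polynomial constraints [10]. In [9] they derived from it a hierarchy of linear optimisation problems, to which positive semidefinite constraints of fixed order can be added. Their main results [9, Theorems 3.2 and 4.1] state that the hierarchy converges, but give no rate.

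Later estimates for this and related hierarchies [11, 15] describe the decay of the error for a fixed instance. However, with $m$ constraints the linear problem of degree $N$ has size $(m+1)n^{O(N)}$. The cost of a given accuracy is therefore governed by how $N$ must grow with $n$ and $m$, which is the question studied here.

### 1.1 Contribution

Consider minimising a form $h$ over the simplex subject to $f_1,\dots,f_m\ge0$, where all degrees are at most $D$. Let $v$ be the minimum over the simplex of the penalty function $h+\sum_i\max\{0,-f_i\}$, with the penalty weights absorbed into the $f_i$. Let $W$ be the sum of the coefficient norms of $h,f_1,\dots,f_m$. Our main result (Theorem 3.2) is that the hierarchy of degree $N$ certifies the lower bound

$$v-C_0D^2W\,\frac{\sqrt{\min\{n,\,m+1,\,N\}}}{N},\tag{1}$$

where $C_0$ is an absolute constant. No assumption is made on the feasible set, and the convergence theorems of [9] follow. We call the penalty *exact* if $v$ is the optimal value of the constrained problem. In that case, for bounded $D$, $W$ and $m$, the error is $O(1/N)$ uniformly in $n$, just as it is without constraints.

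In Theorem 5.2 we show that the joint dependence of (1) on $n$, $m$ and $N$ is optimal for the linear hierarchy. For fixed $D\ge2$, $n\ge2$ and small $\varepsilon$, the degree needed for error $\varepsilon W$ on problems with exact penalties is thus, in the worst case, of order

$$\min\Big\{\sqrt{\min\{n,m+1\}}\,/\,\varepsilon,\ \ 1/\varepsilon^{2}\Big\}.$$

Theorem 3.4 gives a companion bound, which depends on $n$, for the maximum violation over any compact family of constraints. Both upper bounds also hold for the positive semidefinite hierarchy. We do not claim that they are optimal for that hierarchy, or in their dependence on $D$.

### 1.2 Notation

We let $e$ be the all-ones vector and $\Delta=\{x\in\mathbb R^n_+\mid e^Tx=1\}$. The unit vectors $e_1,\dots,e_n$ are called *letters*. We write $t^-=\max\{0,-t\}$.

The space of forms of degree $j$ is $\mathbb R_j[x]$, and a form is identified with its coefficient vector. For $f=\sum_\alpha f_\alpha x^\alpha\in\mathbb R_j[x]$, let $\hat f$ be the symmetric multilinear map with $\hat f(x,\dots,x)=f(x)$. As in [17], we use the norm

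$$\|f\|=\max_\alpha|f_\alpha|\,\alpha!/j!=\max_{i_1,\dots,i_j}|\hat f(e_{i_1},\dots,e_{i_j})|.$$

Multiplication by $e^Tx$ does not increase this norm. On $\Delta$ we have $|f|\le\|f\|$ and $\|\nabla f\|_\infty\le j\|f\|$.

A random sequence is *exchangeable* if its law is invariant under permutations. The symbol $C$ denotes absolute constants which may change between occurrences. We shall use two standard inequalities:

- the Golden–Thompson inequality, $\operatorname{tr}\exp(A+B)\le\operatorname{tr}(\exp A\,\exp B)$ for symmetric matrices $A,B$;
- the Gaussian Poincaré inequality [4], which gives $\mathbb E\,G(\gamma)^2\le\mathbb E\|\nabla G(\gamma)\|_2^2$ when $G$ is odd and Lipschitz and $\gamma$ is a standard Gaussian vector.

### 1.3 The cones and their approximations

We work in the setting of [9]. Let $x^j$ be the vector of monomials of degree $j$, and let $\mathcal Y_j$ be a closed convex cone in the corresponding space, with $\mathcal Y_0=\mathbb R_+$. The elements of the dual cones $\mathcal Y_j^*\subseteq\mathbb R_j[x]$ are called *constraint forms*. For $d\ge1$ and $r\ge0$ put $N=r+d$ and

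$$\mathcal Y=\{x\in\mathbb R^n_+\mid x^j\in\mathcal Y_j\text{ for all }j\},\qquad \mathcal G=\{h\in\mathbb R_d[x]\mid h\ge0\text{ on }\mathcal Y\},$$

$$\mathcal G_r=\Big\{h\in\mathbb R_d[x]\ \Big|\ (e^Tx)^rh=\sum_{|\alpha|\le N}x^\alpha c_\alpha\ \text{ with }c_\alpha\in\mathcal Y^*_{N-|\alpha|}\Big\}.$$

By [9, Theorem 3.2], the cones $\mathcal G_r$ increase with $r$, lie in $\mathcal G$ and cover its interior.

The *linear hierarchy* for forms $f_1,\dots,f_m$ is the case where, for $j\ge1$, the cone $\mathcal Y_j^*$ is the conic hull of those $f_i$ which have degree $j$. The *positive semidefinite hierarchy* adds the positive semidefinite quadratic forms to $\mathcal Y_2^*$.

## 2 Shuffled arrays

The coefficients of our certificates will be expectations over random orderings of letters. The means of two samples of size $M$ typically differ by about $M^{-1/2}$ in a given direction. In this section we show that reweighting a sample can reduce this to about $\sqrt k/M$ in $k$ directions at once, while keeping second order effects small.

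Fix integers $D\ge2$ and $M\ge D^2$. Take any array of letters with rows $0,1,2,3$ and $M$ columns. Permute the four entries of each column uniformly at random, independently across columns, and call the result $(X_{jl})$. We define

$$p_j=\frac1M\sum_{l=1}^MX_{jl},\qquad p=\frac{p_1+p_2}2,\qquad \mu(w)=\frac1{2M}\sum_{j=1}^2\sum_{l=1}^Mw_{jl}X_{jl},$$

where $w$ lies in the box $\mathcal B=[-1/D,1/D]^{2\times M}$. Note that

$$0\le p+\mu(w)\le(1+1/D)\,p.\tag{2}$$

**Definition 2.1.** Let $J$ be a random list of positions in the array, of fixed length at most $D$. Suppose that $J$ is independent of the shuffle and that each of its positions has a uniformly distributed column. A *probe* is a vector in $\mathbb R^n$, or a symmetric $n\times n$ matrix, which has entries in $[-1,1]$ and is a function of the letters at the positions $J$.

**Lemma 2.2.** *Let $z=p-p_0$ or $z=p_3-p_0$. Every vector probe $a$ and matrix probe $A$ satisfy*

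$$\mathbb E(a^Tz)^2\le16/M,\qquad \mathbb E|z^TAz|\le22/M.$$

*Proof.* Condition on $J$ and on the columns which it meets, so that the probe is fixed. Write $z=z'+z''$, where $z''$ is the contribution of these columns. Then $\|z''\|_1\le2D/M\le2/\sqrt M$. Also $z'=M^{-1}\sum_l\zeta_l$, where the $\zeta_l$ are independent, have mean zero and satisfy $\|\zeta_l\|_1\le2$. Hence $\mathbb E(a^Tz')^2\le4/M$, which gives the first bound.

For the second, we have $|z''^TAz''|\le4/M$ and $2\,\mathbb E|z''^TAz'|\le8/M$. The diagonal terms of $z'^TAz'$ contribute at most $4/M$. The variables $\zeta_l^TA\zeta_{l'}$ with $l<l'$ are orthogonal and bounded by $4$, so the remaining terms contribute at most $6/M$. ∎

**Lemma 2.3.** *Let $\Phi$ be a matrix with $n$ columns, determined by row $0$, whose rows $\phi_i$ satisfy $\sum_i\|\phi_i\|_\infty^2\le1$. Let $k\ge1$ be a number such that $k\ge\min\{\operatorname{rank}\Phi,M\}$ always holds. Then there is $w\in\mathcal B$, determined by the shuffle, such that*

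i. $\mathbb E\|\Phi(p_3-p-\mu(w))\|_2\le CD\sqrt k/M$;

ii. $\mathbb E\|w\|_2^2\le Ck$;

iii. $\mathbb E(a^T\mu(w))^2\le C/M$ *for every vector probe $a$.*

*Proof.* Condition on row $0$. The other three entries of each column are still permuted uniformly and independently, and the columns of $\Phi$ have Euclidean norm at most one. It follows that $\mathbb E\|\Phi(p_3-p)\|_2^2\le4/M$. If $M<D^2k$, we can therefore take $w=0$.

From now on let $M\ge D^2k$, so that $\operatorname{rank}\Phi\le k$. With $\mu_j=M^{-1}\sum_lw_{jl}X_{jl}$ we have

$$p_3-p-\mu(w)=\tfrac12(p_3-p_2-\mu_1)+\tfrac12(p_3-p_1-\mu_2).$$

We shall construct the first row $w_1$ of $w$ and prove the three bounds for $p_3-p_2-\mu_1$, $w_1$ and $\mu_1$. The second row is obtained by exchanging the roles of rows $1$ and $2$.

*Step 1: comparing two Gram matrices.* Put $u_l=\Phi X_{1l}$, $\psi_l=\Phi(X_{3l}-X_{2l})$ and

$$Z_l=\tfrac1{40}\big(\psi_l\psi_l^T-8u_lu_l^T\big),\qquad S_l=\mathbb E\,u_lu_l^T.$$

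We regard these as operators on the range of $\Phi$. We have $\|u_l\|_2\le1$, $\|\psi_l\|_2\le2$ and $\mathbb E\,\psi_l\psi_l^T\preceq4S_l$. Hence

$$\mathbb EZ_l\preceq-\frac{S_l}{10},\qquad \mathbb EZ_l^2\preceq\frac{2\cdot16+2\cdot64}{1600}\,S_l=\frac{S_l}{10}.$$

Since $\|Z_l\|_{\rm op}\le1$, we have $\exp Z_l\preceq I+Z_l+Z_l^2$, and so $\mathbb E\exp Z_l\preceq I$. Applying the Golden–Thompson inequality to one column at a time, as in [1], gives $\mathbb E\operatorname{tr}\exp(\sum_lZ_l)\le k$.

Let $P$ be the positive part of $40\sum_lZ_l$. As $\max\{0,t\}\le\exp t$, we obtain

$$\sum_l\psi_l\psi_l^T\preceq8\sum_lu_lu_l^T+P,\qquad \mathbb E\operatorname{tr}P\le40k.\tag{3}$$

*Step 2: the weights.* Condition on row $1$ as well. What remains random is the order of two entries in each column, which we encode by independent uniform signs $\varepsilon_l$. Thus $\psi_l=\varepsilon_l\bar\psi_l$ with $\bar\psi_l$ fixed, and $P$ is also fixed.

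Let $U$ and $\Psi$ have columns $u_l$ and $\bar\psi_l$, and let $G=(\sqrt8\,U\ \ P^{1/2})$. By (3) we have $\Psi\Psi^T\preceq GG^T$. With $G^+$ the pseudoinverse, $K=G^+\Psi$ is therefore a contraction of rank at most $k$, and $GK=\Psi$. Let $B$ be $\sqrt8$ times the upper $M\times M$ block of $K$. Then

$$\|B\|_{\rm op}^2\le8,\qquad\|B\|_F^2\le8k,\qquad\|\Psi-UB\|_F^2\le\operatorname{tr}P.$$

Let $\gamma$ be a standard Gaussian vector with signs $\varepsilon$, whose absolute values are independent of everything else. Put $\tilde B=\sqrt{\pi/2}\,B$ and $y=\tilde B\gamma$. Then

$$\mathbb E[y\mid\varepsilon]=B\varepsilon,\qquad\|\tilde B\|_{\rm op}^2\le13,\qquad\mathbb E\|y\|_2^2=\|\tilde B\|_F^2\le13k.$$

Let $\chi$ truncate each coordinate to $[-1/D,1/D]$, and define $w_1=\mathbb E[\chi(y)\mid\varepsilon]$. Jensen's inequality gives $\mathbb E\|w_1\|_2^2\le13k$, which proves ii.

*Step 3: proof of i.* We have

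$$M\,\Phi(p_3-p_2-\mu_1)=(\Psi-UB)\varepsilon+\mathbb E\big[U(y-\chi(y))\,\big|\,\varepsilon\big].$$

The first term has mean square at most $\operatorname{tr}P$. The $i$th coordinate of $U(y-\chi(y))$ is an odd Lipschitz function of $\gamma$, and its squared gradient is at most

$$13\|\phi_i\|_\infty^2\cdot\#\{l:|y_l|>1/D\}\le13\|\phi_i\|_\infty^2D^2\|y\|_2^2.$$

By the Poincaré and Jensen inequalities, the second term has mean square at most $169D^2k$. Averaging over row $1$ and using (3) proves i.

*Step 4: proof of iii.* Let $L$ be the set of columns met by $J$. Let $y'$ be obtained from $y$ by replacing $\gamma_l$ with zero for $l\in L$.

Given $J$ and $(\gamma_l)_{l\in L}$, the vector $c=(a^TX_{1l})_l\in[-1,1]^M$ is fixed. Then $c^T\chi(y')$ is an odd $\sqrt{13M}$-Lipschitz function of the other $\gamma_l$, so its mean square is at most $13M$. Each column lies in $L$ with probability at most $D/M$, and so

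$$\mathbb E\big(c^T\chi(y)-c^T\chi(y')\big)^2\le M\,\mathbb E\|y-y'\|_2^2\le D\|\tilde B\|_F^2\le13M.$$

Thus $\mathbb E(c^T\chi(y))^2\le52M$. Since $Ma^T\mu_1=\mathbb E[c^T\chi(y)\mid\varepsilon,J]$, statement iii follows. ∎

## 3 Degree bounds for $\mathcal G_r$

For $D\ge d$, we call a form *admissible* if it is a sum of forms $(e^Tx)^{D-j}f$ with $f\in\mathcal Y_j^*$ and $j\le D$. The next lemma turns a rule for choosing admissible forms into a certificate.

**Lemma 3.1.** *Let $h\in\mathbb R_d[x]$ and $t+D\le N$. For each word $\xi$ of $t$ letters, let $f_\xi$ be admissible and put $F_\xi=(e^Tx)^{D-d}h-f_\xi$. Suppose that every exchangeable sequence of letters $X_1,\dots,X_N$ satisfies*

$$\mathbb E\,\hat F_{(X_1,\dots,X_t)}(X_{t+1},\dots,X_{t+D})\ge\lambda.\tag{4}$$

*Then $h-\lambda(e^Tx)^d\in\mathcal G_r$.*

*Proof.* Write $x^\xi=\prod_l\xi_l^Tx$ and consider

$$Q=(e^Tx)^{N-t-D}\sum_\xi x^\xi F_\xi=(e^Tx)^rh-(e^Tx)^{N-t-D}\sum_\xi x^\xi f_\xi.$$

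Expand the middle expression over words of length $N$. The coefficient of $x^\alpha$ is then $N!/\alpha!$ times the left side of (4), taken for a uniformly random word with letter counts $\alpha$. Hence $Q-\lambda(e^Tx)^N$ has nonnegative coefficients, which gives the required representation. ∎

### 3.1 Total violation

We now present the main theorem.

**Theorem 3.2.** *There is an absolute constant $C_0$ with the following property. Let $h\in\mathbb R_d[x]$, let $f_1,\dots,f_m$ be constraint forms, and let $D\ge2$ be an upper bound on all their degrees. For $r\ge0$ put $N=r+d$ and*

$$v=\min_\Delta\Big(h+\sum_{i=1}^mf_i^-\Big),\qquad W=\|h\|+\sum_{i=1}^m\|f_i\|,\qquad k=\min\{n,m+1,N\}.$$

*Then $h-\lambda(e^Tx)^d\in\mathcal G_r$ for every $\lambda\le v-C_0D^2W\sqrt k/N$.*

*Proof.* We have $|v|\le W$, and $h+\|h\|(e^Tx)^d$ has nonnegative coefficients. With $C_0\ge16$, this settles the cases $W=0$ and $N<8D^2$.

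In the remaining case, subtract $v(e^Tx)^d$ from $h$ and divide all forms by $2W$. We may then assume that $v=0$ and $W\le1$, and must treat $\lambda=-CD^2\sqrt k/N$.

Multiply $h,f_1,\dots,f_m$ by powers of $e^Tx$ to reach degree $D$, and call the results $f_0,f_1,\dots,f_m$. Put $\omega_i=\|f_i\|$, so that $\sum_i\omega_i\le1$. Below, quotients by $\omega_i$ or $\sqrt{\omega_i}$ are read as zero if $\omega_i=0$. For $\tau\in[0,1]^m$ let $F_\tau=f_0-\sum_{i\ge1}\tau_if_i$. By homogeneity,

$$\max_\tau F_\tau(x)\ge0\quad\text{for all }x\in\mathbb R^n_+.\tag{5}$$

Let $M=\lfloor N/4\rfloor$, so that $M\ge D^2$ and $M\ge N/8$. Arrange the first $4M$ letters of a sequence row by row into an array, and use the notation of Section 2. We shall choose $\tau$ from rows $0,1,2$ and test it on row $3$.

*Step 1: a convex bound on the linearisation error.* Let $\ell_i$ and $\ell_\tau$ be the affine Taylor approximations of $f_i$ and $F_\tau$ at $p_0$. With $q_s=(1-s)p_0+sq$, Taylor's formula reads

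$$f_i(q)-\ell_i(q)=\binom D2\int_0^1 2(1-s)\,\hat f_i(q-p_0,q-p_0,q_s,\dots,q_s)\,ds.\tag{6}$$

We define a random list $J=(J_1,\dots,J_{D-2},b)$ as follows. Draw $s\in[0,1]$ with density $2(1-s)$. Given $s$, draw $J_1,\dots,J_{D-2}$ independently, each with a uniform column and with row $0$, $1$ or $2$ with probabilities $1-s$, $s/2$, $s/2$. Draw $b$ independently and uniformly from rows $1$ and $2$. Then

$$A_i=\hat f_i(\cdot,\cdot,X_{J_1},\dots,X_{J_{D-2}})/\omega_i\qquad\text{and}\qquad a_i=A_iX_b$$

are probes.

Let $z=p-p_0$, $\mu=\mu(w)$ and $q=p+\mu$. From (2), (6) and $(1+1/D)^D<4$ we get

$$|f_i(q)-\ell_i(q)|\le2D^2\omega_i\,\mathbb E_J\big|(z+\mu)^TA_i(z+\mu)\big|.$$

As $\mu=\mathbb E_b[w_bX_b]$, we also have

$$(z+\mu)^TA_i(z+\mu)=z^TA_iz+\mathbb E_b\big[w_b\,a_i^T(2z+\mu)\big].$$

The arithmetic–geometric mean inequality now gives $\sum_i|f_i(q)-\ell_i(q)|\le R(w)$, where

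$$R(w)=2D^2\sum_{i=0}^m\omega_i\,\mathbb E_J\Big[|z^TA_iz|+\frac{w_b^2}{\sqrt k}+\sqrt k\,\big(a_i^T(2z+\mu(w))\big)^2\Big].$$

The function $R$ is convex in $w$ and depends only on rows $0,1,2$.

*Step 2: the rule.* By (5), we have $\max_\tau[\ell_\tau(p+\mu(w))+R(w)]\ge0$ for every $w\in\mathcal B$. The bracket is affine in $\tau$ and convex in $w$. The minimax theorem therefore provides $\tau$, depending only on rows $0,1,2$, such that

$$\ell_\tau(p+\mu(w))+R(w)\ge0\quad\text{for all }w\in\mathcal B.\tag{7}$$

This is our rule. Since (7) holds for all $w$, we may now substitute a $w$ which depends on row $3$ too.

*Step 3: its expected value.* First suppose that the array is the shuffle of a fixed array. Let $\Phi$ have rows $\phi_i=\nabla f_i(p_0)^T/(D\sqrt{\omega_i})$ for $i=0,\dots,m$. Then $\sum_i\|\phi_i\|_\infty^2\le1$ and $\operatorname{rank}\Phi\le\min\{n,m+1\}$, so Lemma 2.3 supplies weights $w$. By the Cauchy–Schwarz inequality, $|\ell_\tau(x)-\ell_\tau(x')|\le D\|\Phi(x-x')\|_2$. Together with (7), this gives

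$$F_\tau(p_3)\ge-R(w)-D\big\|\Phi(p_3-p-\mu(w))\big\|_2-\sum_i|f_i(p_3)-\ell_i(p_3)|.$$

We bound the expectations of the three terms in turn.

- Lemma 2.2 and statements ii and iii of Lemma 2.3 give $\mathbb ER(w)\le CD^2\sqrt k/M$, since $\mathbb E_Jw_b^2=\|w\|_2^2/(2M)$.
- Statement i of Lemma 2.3 bounds the second term by $CD^2\sqrt k/M$.
- For the third, use (6) with $q=p_3$, now drawing each $J_j$ from row $0$ or $3$ with probabilities $1-s$ and $s$. Lemma 2.2 gives the bound $CD^2/M$.

Hence $\mathbb EF_\tau(p_3)\ge-CD^2\sqrt k/M$. An exchangeable array has the same law as its shuffle, so this inequality holds for every exchangeable sequence.

Finally, $F_\tau(p_3)$ is the average of $\hat F_\tau$ over all $D$-tuples of positions in row $3$. At most a fraction $\binom D2/M$ of these tuples repeat a position, and $\|F_\tau\|\le1$. Restricting to tuples of distinct positions therefore changes the average by at most $D^2/M$. By exchangeability, each such tuple has the expectation appearing in (4), with $t=3M$. Lemma 3.1 completes the proof. ∎

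**Remark 3.3.** Suppose that $h>0$ on $\mathcal Y\cap\Delta$. The compact set $\{x\in\Delta\mid h(x)\le0\}$ is then covered by finitely many sets $\{f_i<0\}$, where the $f_i$ are constraint forms. After scaling these forms up we have $v>0$. Theorem 3.2 therefore contains the inclusion $\operatorname{int}\mathcal G\subseteq\bigcup_r\mathcal G_r$ of [9], which was not used in its proof.

### 3.2 Maximum violation

When there are very many constraints, it can be preferable to penalise only the worst one. The entropy method of [5, 18] then gives the following bound.

**Theorem 3.4.** *Let $h\in\mathbb R_d[x]$, and let $\mathcal F$ be a nonempty compact set of constraint forms of degree at most $D$, where $D\ge d$. Put*

$$v=\min_\Delta\Big(h+\max_{f\in\mathcal F}f^-\Big),\qquad W=\|h\|+\max_{f\in\mathcal F}\|f\|.$$

*If $N=r+d\ge4D$, then $h-\lambda(e^Tx)^d\in\mathcal G_r$ for every $\lambda\le v-8DW\sqrt{\log(1+n/N)/N}$.*

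*Proof.* Raise the forms in $\mathcal F$ to degree $D$. We apply Lemma 3.1 to rules which read $N-D$ letters and take values in $\operatorname{conv}(\mathcal F\cup\{0\})$. By the minimax theorem, the rule may depend on the law of the exchangeable sequence. By exchangeability, we may let it read only the first $t\le N-D$ letters and test it on the next $D$.

Let $M=\lfloor N/4\rfloor\ge D$. The conditional entropies $H_t=H(X_{t+1}\mid X_1,\dots,X_t)$ are nonincreasing in $t$. Let $\bar H$ be the expected entropy of the empirical distribution of $M$ of the letters.

Predict $X_M$ by adding one to each letter count of $X_1,\dots,X_{M-1}$ and normalising. The true letter receives probability $c/(M+n-1)$, where $c$ is its count in $X_1,\dots,X_M$. Hence $H_{M-1}\le\bar H+\log(1+n/M)$. Conditioning additionally on the counts of the last $M$ letters shows that $H_{N-M}\ge\bar H$. Thus $H_M-H_{3M}\le\log(1+n/M)$.

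By averaging, some $t\in\{M,\dots,2M-1\}$ satisfies

$$\sum_{j=0}^{D-1}(H_t-H_{t+j})\le\binom D2\frac{\log(1+n/M)}M.$$

Let $x=\mathbb E[X_{t+1}\mid X_1,\dots,X_t]\in\Delta$. The left side is the expected relative entropy of the conditional law of $(X_{t+1},\dots,X_{t+D})$ with respect to $x^{\otimes D}$. By Pinsker's inequality [4], the expected $\ell_1$-distance between these two laws is at most

$$D\sqrt{\log(1+n/M)/M}\le8D\sqrt{\log(1+n/N)/N}.$$

Choosing $f\in\mathcal F\cup\{0\}$ with $h(x)-f(x)\ge v$ now gives (4). ∎

## 4 Approximating the optimisation problem

Following [9], let $g_1,g_2\in\mathbb R_d[x]$, with $g_2>0$ on $\mathcal Y\setminus\{0\}$. We assume that $\mathcal Y\ne\{0\}$ and put

$$\lambda^*=\min\{g_1(x)\mid x\in\mathcal Y,\ g_2(x)=1\},\qquad\lambda_r=\sup\{\lambda\mid g_1-\lambda g_2\in\mathcal G_r\}.$$

The value of the dual relaxation over $\mathcal G_r^*$ lies between $\lambda_r$ and $\lambda^*$, so the next theorem applies to it as well.

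**Theorem 4.1.** *Let $h=g_1-\lambda^*g_2$, and let $f_1,\dots,f_m$, $D$ and $k$ be as in Theorem 3.2. Suppose that $a,b\in\mathbb R^m_+$, $\rho\ge0$ and $\beta>0$ satisfy*

$$h+\sum_ia_if_i^-\ge-\rho,\qquad g_2+\sum_ib_if_i^-\ge\beta\qquad\text{on }\Delta.$$

*Put $W_1=\|h\|+\sum_ia_i\|f_i\|$, $W_2=\|g_2\|+\sum_ib_i\|f_i\|$ and $\delta_r=C_0D^2\sqrt k/N$. If $\delta_rW_2\le\beta/2$, then*

$$0\le\lambda^*-\lambda_r\le2(\rho+\delta_rW_1)/\beta.$$

*Proof.* The first inequality holds because $\mathcal G_r\subseteq\mathcal G$. Let $\varepsilon$ be the right side, and apply Theorem 3.2 to $h+\varepsilon g_2$ and the constraint forms $(a_i+\varepsilon b_i)f_i$. We have

$$v-\delta_rW\ge\varepsilon\beta-\rho-\delta_r(W_1+\varepsilon W_2)\ge0.$$

Hence $h+\varepsilon g_2\in\mathcal G_r$. ∎

By the argument of Remark 3.3, suitable $\beta$ and $b$ exist, and every $\rho>0$ can be achieved by adding constraint forms and choosing $a$. This recovers $\lambda_r\to\lambda^*$.

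**Remark 4.2.** The reformulation of a bounded problem in [9] has $g_2=x_n^d$ and includes the constraint $2x_n-e^Tx\ge0$. Giving this constraint the weight $d2^{-d}$ yields $\beta=2^{-d}$ and $W_2\le3/2$, by convexity of $x_n^d$. These values do not depend on $n$.

**Remark 4.3.** Suppose that the $\ell_1$-distance from $x\in\Delta$ to $\mathcal Y\cap\Delta$ is at most $\sum_ic_if_i^-(x)$, where $c\ge0$. As $h$ is $d\|h\|$-Lipschitz on $\Delta$, we may take $a=d\|h\|c$ and $\rho=0$.

## 5 Examples attaining the bound

In this section we show that Theorem 3.2 is sharp for the linear hierarchy. We first need an embedding of $\ell_2$ into $\ell_1$, in the spirit of Kashin [12], by vectors which are flat in two bases at once.

Let $s=4^t$ with $t\ge1$. Let $T$ be the symmetric orthogonal matrix with entries $s^{-1/2}(-1)^{\xi\cdot\xi'}$, where $\xi,\xi'\in\mathbb F_2^{2t}$.

**Lemma 5.1.** *There are $u_1,\dots,u_{144s}\in\{\pm1\}^s$ such that $Tu_j\in\{\pm1\}^s$ for all $j$ and*

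$$\frac1{144s}\sum_j|u_j^Ty|\ge\frac{\|y\|_2}6\qquad\text{for all }y\in\mathbb R^s.$$

*Proof.* Let $u=((-1)^{Q(\xi)})_\xi$, where $Q$ is a uniformly random Boolean polynomial of degree at most two. We use three standard facts [14, Chapters 13–15].

- The entries of $u$ are 4-wise independent uniform signs.
- If the alternating form of $Q$ is nonsingular, then $Tu\in\{\pm1\}^s$.
- This event has probability $\prod_{j=1}^t(1-2^{1-2j})\ge1/3$.

Condition on the event. The affine part of $Q$ remains uniform, so the entries of $u$ remain pairwise independent. For $\|y\|_2=1$ we thus have $\mathbb E(u^Ty)^2=1$ and $\mathbb E(u^Ty)^4\le9$. Hölder's inequality then gives $\mathbb E|u^Ty|\ge1/3$.

Take $144s$ independent copies $u_j$, and independent uniform signs $\varepsilon_j$. Symmetrisation and the contraction principle [4] give

$$\mathbb E\sup_{\|y\|_2=1}\Big(\mathbb E|u^Ty|-\frac1{144s}\sum_j|u_j^Ty|\Big)\le\frac2{144s}\,\mathbb E\Big\|\sum_j\varepsilon_ju_j\Big\|_2\le\frac16.$$

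Some realisation therefore has the required property. ∎

**Theorem 5.2.** *Let $n\ge2$, $m\ge0$, $r\ge0$, $N=r+2$ and $k=\min\{n,m+1,N\}$. There are $h\in\mathbb R_2[x]$ and at most $m$ forms $f_i$ of degree at most two with the following properties, where $v$ and $W$ are as in Theorem 3.2.*

i. *We have $W\le5$, and $v=\min\{h(x)\mid x\in\Delta,\ f_i(x)\ge0\text{ for all }i\}$.*

ii. *For the linear hierarchy, $h-\lambda(e^Tx)^2\in\mathcal G_r$ implies $\lambda\le v-\dfrac{\sqrt k}{1200N}$.*

*Proof.* If $k<1200$, take $h=(x_1-x_2)^2$ and no constraints. Then $v=0$ and $W=1$. For $\alpha_1+\alpha_2=N$, the coefficient of $x_1^{\alpha_1}x_2^{\alpha_2}$ in a certificate gives

$$\lambda\le\frac{(\alpha_1-\alpha_2)^2-N}{N(N-1)}.$$

Choosing $|\alpha_1-\alpha_2|\le1$ yields $\lambda\le-1/N$, which suffices.

Now let $k\ge1200$. Let $s$ be the largest power of four with $s\le k/300$, so that $4\le s\le N$ and $s>k/1200$.

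*The problem.* Name $4s+1$ of the variables $x_0\in\mathbb R$ and $x^+,x^-\in\mathbb R^{2s}$. Write $x^+-x^-=(a,b)$ with $a,b\in\mathbb R^s$, and define

$$\eta=\frac{\sqrt s}{16N},\qquad q=\sqrt s\,b^TTa,\qquad h=x_0\,e^Tx,\qquad f_1=x_0\,e^Tx-q-\eta(e^Tx)^2.$$

The other constraints are the linear forms $\pm u_j^T(b-Ta)/(144s)$, with $u_j$ from Lemma 5.1. There are $288s+1\le m$ constraints in total. We have $\|h\|=1$ and $\|f_1\|\le2$, and the norms of the linear constraints sum to $2$. Hence $W\le5$.

*Proof of i.* Let $\nu=\|b-Ta\|_2$. Then

$$q=\tfrac{\sqrt s}4\big(\|b+Ta\|_2^2-\nu^2\big)\ge-\tfrac{\sqrt s}4\nu^2.$$

As $\eta\sqrt s\le1/16$, on $\Delta$ we have

$$h+f_1^-\ge\max\{0,q+\eta\}\ge\eta-\sqrt{\eta\,q^-}\ge\eta-\nu/8.$$

The linear constraints add at least $\nu/6$ to the penalty, so $v\ge\eta$. Any point of $\Delta$ with $x_0=\eta$ and $x^+=x^-$ is feasible and has objective value $\eta$. Hence $v=\eta$ is the optimal value.

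*Proof of ii.* We evaluate a certificate at a random complex point. Let $\varepsilon,\varepsilon'$ be independent uniform vectors in $\{\pm1\}^s$, and let $\mathrm i=\sqrt{-1}$. Let $\mathcal K$ be the set of finite sums of random variables $P(\mathrm i\varepsilon)P(\mathrm i\varepsilon')$, where $P$ is a real polynomial.

The set $\mathcal K$ contains the nonnegative constants and is closed under sums and products. By symmetry $\mathbb EP(\mathrm i\varepsilon)$ is real, so by independence every element of $\mathcal K$ has nonnegative expectation.

Put

$$g=\sqrt{\tfrac s{8N}}\,(\varepsilon,T\varepsilon),\qquad g'=\sqrt{\tfrac s{8N}}\,(\varepsilon',T\varepsilon'),\qquad\omega=-\frac{\varepsilon^T\varepsilon'}{8N}\in\mathcal K,\qquad\kappa=s^{-1/2}.$$

Define the random point $x$ by

$$x_j^\pm=\frac{(1\pm\mathrm ig_j)(1\pm\mathrm ig_j')}{4s},\qquad x_0=\kappa\omega,$$

with all other coordinates zero. Every coordinate lies in $\mathcal K$. We have $x^+-x^-=\mathrm i(g+g')/(2s)$, so $b=Ta$ and all the linear constraints vanish. With $\beta=1+\kappa\le3/2$, direct calculation gives

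$$Z:=e^Tx=1+\beta\omega,\qquad q=\sqrt s\,a^Ta=-\eta+\kappa\omega/2,$$

$$f_1=(\kappa/2-2\eta\beta)\,\omega+\beta(\kappa-\eta\beta)\,\omega^2.$$

Both coefficients of $f_1$ are nonnegative, because $\eta\le\kappa/16$. Thus $f_1\in\mathcal K$, and every term of a certificate lies in $\mathcal K$. Taking expectations, $h-\lambda(e^Tx)^2\in\mathcal G_r$ implies

$$\lambda\,\mathbb EZ^N\le\kappa\,\mathbb E[\omega Z^{N-1}].\tag{8}$$

Write $\omega=(8N)^{-1}\sum_{j=1}^s\sigma_j$, where the $\sigma_j=-\varepsilon_j\varepsilon_j'$ are independent uniform signs. Then $Z\ge13/16$. Changing one $\sigma_j$ from $-1$ to $1$ increases $Z$ by at most $3/(8N)$, and so multiplies $Z^{N-1}$ by at most $\exp(6/13)<\exp(1/2)$. It follows that

$$\mathbb E[\sigma_jZ^{N-1}]\le\tanh(1/4)\,\mathbb EZ^{N-1}\le\tfrac14\,\mathbb EZ^N.$$

The last step uses $Z^N-Z^{N-1}=\beta\omega Z^{N-1}\in\mathcal K$. Now (8) gives $\lambda\le\sqrt s/(32N)=\eta/2$, and therefore

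$$v-\lambda\ge\frac{\sqrt s}{32N}\ge\frac{\sqrt k}{1200N}.\qquad∎$$

**Remark 5.3.** Since $\mathcal K$ is closed under products, the lower bound persists if products of the constraints are added as redundant constraints, as suggested in [9, Subsection 5.2].

**Remark 5.4.** If each constraint above is rescaled to have norm $4$, the maximum violation is at least the original total violation. For the linear hierarchy with $D=2$ and $2\le n\le N$, the order $\sqrt n/N$ in Theorem 3.4 is therefore also optimal.

## 6 Relation to previous work

### 6.1 Pólya's theorem and sampling

For $m=0$, Theorem 3.2 is the bound of Powers and Reznick [17], up to the constant. The link between Pólya coefficients and sampling without replacement, used in Lemma 3.1, is classical; compare [8].

For constrained problems, Deligkas et al. [6] use sampling to find approximate solutions on a grid whose order grows only logarithmically with the number of constraints. That approach does not produce certificates in $\mathcal G_r$, and sampling alone has error of order $N^{-1/2}$. We obtain the order $1/N$ by reweighting. Adjusting weights to match linear statistics is known as calibration in survey sampling [7]. The additional work in Lemma 2.3 is to control all the relevant errors independently of $n$ and without logarithmic losses.

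### 6.2 Degree bounds with constraints

The closest earlier result is due to Mai, Magron, Lasserre and Toh [15]. For feasible sets with nonempty interior, they bound the degree in the Positivstellensatz of [10] by $\bar c\,\varepsilon^{-c}$, where both $c$ and $\bar c$ depend on the instance.

Heijmans-Kuryatnikova, Vera and Zuluaga [11] obtain degree $O(\varepsilon^{-2L})$ for the related Krivine–Stengle and extended Handelman certificates, where $L$ is a Łojasiewicz exponent. Under a linear error bound this is $O(\varepsilon^{-2})$. In that case Theorem 4.1 and Remark 4.3 give $O(\varepsilon^{-1})$, without products of constraints and with explicit dependence on the data.

For the full sum-of-squares hierarchy, faster rates are announced in [2]. There the constants depend on the instance, and the order of the positive semidefinite constraints grows with the level.

### 6.3 De Finetti theorems

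The proof of Theorem 3.4 adapts the conditioning arguments of Raghavendra and Tan [18] and of Brandão and Harrow [5]. For de Finetti hierarchies over convex bodies, Zeiss et al. [19] use such arguments to handle local constraints, and Plávala [16] proves completeness for global inequality constraints. We know of no earlier estimate for the hierarchy of [9] with general constraints which has order $1/N$ and is independent of $n$.

## 7 Conclusions

We have replaced the convergence theorems of [9] by a degree bound whose only unspecified constant is absolute. For problems of bounded degree with exact penalties, the worst-case error of the linear hierarchy, relative to $W$, has order $\sqrt{\min\{n,m+1,N\}}/N$.

Two questions are left open. The first is whether the positive semidefinite constraints improve this order. The second is whether the dimension-free bound remains true for the maximum violation, with $W$ as in Theorem 3.4.
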